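# Trading Communication for Stability in Random Butterfly Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random butterfly transforms (RBTs) allow dense LU factorization to skip pivoting. Lindquist, Luszczek, and Dongarra showed that an RBT can be fitted to the matrix distribution, even to the point that no data leaves a process. We ask how much communication can be removed before the transform stops being safe. In exact arithmetic, nearly all of it can. We give an RBT with fewer than $3n$ butterflies, mixing only one tile row per process with other processes, that has the same probability-1 guarantee as a full-depth RBT. For element growth, the opposite is true. Suppose that each process of a $p\times p$ grid exchanges a fraction $\varepsilon$ of its data, with $\varepsilon$ bounded away from 1. Under mild size conditions, we prove that the best worst-case growth attainable by any well-conditioned random transform, on matrices of condition number $\kappa\ge n$, is $\kappa^{\Theta(\varepsilon^{-1}\log(1+\varepsilon p))}$.

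## 1 Introduction

On distributed machines, the pivot searches and row exchanges of Gaussian elimination are expensive because they move data. One way to avoid them is to draw random matrices $U$ and $V$, form

$$\widehat A=U^TAV,$$

and factor $\widehat A$ by Gaussian elimination with no pivoting (GENP). When $U$ and $V$ are full-depth random butterfly transforms (RBTs), $\widehat A$ is strongly nonsingular with probability 1 for every nonsingular $A$ [17, 19]. That is, all of its leading principal minors are nonzero.

However, the transform moves data too. Lindquist, Luszczek, and Dongarra measured an overhead of 12% for an RBT whose butterflies stayed within processes, against 60% at a nearby size where they did not [17, Sec. 6.4]. Their generalized RBT leaves the butterfly dimensions free, and they suggest choosing dimensions that avoid communication altogether. This raises a question that, to our knowledge, has not been studied: *how much must a transform communicate in order to replace pivoting on every matrix?*

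We answer it for the block-cyclic distribution on a $p\times p$ grid with tile size $n_b$. Let $s$ count the rows and columns that a process exchanges, and let $\varepsilon=sp/n$ be the corresponding fraction of its data.

1. Zero pivots can be avoided if and only if $s\ge n_b$, regardless of $n$. An explicit pruned RBT does so with $s=2n_b$ and fewer than $3n$ butterflies per side, compared with about $\tfrac12n\log_2n$ for a full-depth RBT.
2. For $\varepsilon$ bounded away from 1, every transform has a matrix on which the growth is exponential in
$$\ell=\varepsilon^{-1}\ln(1+\varepsilon p).\tag{1}$$
This already happens for bounded condition numbers, and the base of the exponential increases with the condition number.
3. The exponent $\ell$ is optimal up to a constant factor.

The exponent is close to $p$ when little is communicated and is still of order $\log p$ at $\varepsilon=0.99$. In contrast, at $\varepsilon=1$ the growth can be made polynomial in $n$ and independent of the condition number [26]. Thus, a polynomial growth bound whose degree does not depend on the machine requires moving essentially the whole matrix.

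## 2 Previous Work

RBTs originate in reports of Parker and Lê from 1995 [19, 20]. Parker's proof shows that every minor formed from the leading columns of a full-depth RBT is nonzero. Chen et al. [6] obtained this property for arbitrary sizes by treating butterflies as switches, a viewpoint that we borrow. Valiant [27] had earlier shown that related routing properties can be realized by graphs of linear size, although those graphs are not in-place transforms and take no account of a data distribution. As Section 3 explains, the nonzero-minor property itself forces almost all of the data to move.

Later, Baboulin et al. made the method practical by using depth 2 with iterative refinement [4], and distributed implementations followed [3, 16]. A fixed depth forfeits Parker's guarantee, and failures have been observed [11, 17]. The closest work to ours is that of Lindquist et al. [17], who truncate the individual layers to fit the distribution and extend Parker's theorem to the resulting semi-Parker RBTs. Their theorem needs full depth, so it does not cover their low-communication configurations.

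Growth bounds have been developed without restrictions on communication. Pan and Zhao [18] analyzed Gaussian multipliers, Demmel et al. [10] analyzed Haar orthogonal multipliers, and Peca-Medlin and Trogdon [21] studied butterflies on particular inputs. Recently, Urschel [26] proved that one Haar multiplier gives entrywise growth at most $14n^{3/2}\sqrt{\log(en)}/\delta$ with probability $1-\delta$. This is the case $\varepsilon=1$ of our problem.

There are also communication lower bounds for the factorization [5, 13] and for applying dense random sketches [2]. They fix the computation and optimize its schedule, whereas we optimize over the transform. Block-diagonal sketches were studied by Srinivasa et al. [25], with block sizes that depend on the coherence of the data and with oversampling. In our problem, the distribution dictates the block sizes and the compressed matrix is square.

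Finally, our proofs adapt several known ideas. Measuring communication by rank follows Abelson [1], and treating the minors of $A$ through the matroid of $[I\ \ A]$ is standard for linking systems [24]. The hard matrices imitate the exponentially large inverses of nonnormal Toeplitz matrices [22]. The upper bound uses a block form of the distance method [23], an induction on support size similar to those used for structured random matrices [7], an estimate from randomized range finding [14], and a quantitative form of the Hautus rank test [15].

## 3 Communication in Distributed Transforms

Consider a $p\times p$ grid with $p\ge2$. We assume that $n=pm$ and $m=tn_b$ for an integer $t$. Other sizes can be padded by fewer than $pn_b$ rows. Let $P_i$ be the $m$ indices in tiles $i,i+p,i+2p,\dots$, which we call *process $i$*. With $[k]=\{1,\dots,k\}$, the counts $|P_i\cap[k]|$ differ from one another by at most $n_b$.

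Define the *cut* of an $n\times n$ matrix $W$ as

$$\operatorname{cut}(W)=\max_i\max\bigl\{\operatorname{rank}W[P_i,P_i^c],\ \operatorname{rank}W[P_i^c,P_i]\bigr\}.$$

In any linear algorithm for $x\mapsto Wx$, these two ranks bound from below the number of words that process $i$ receives and sends. The cut is at most $m$. It does not increase when $W$ is multiplied by a *local* matrix, meaning one that is block diagonal with respect to the $P_i$.

A *scheme with budget $s$* is a random pair $(U,V)$ of real nonsingular matrices, drawn independently of $A$, such that $\operatorname{cut}(U)\le s_U$ and $\operatorname{cut}(V)\le s_V$ for fixed integers with $s_U+s_V=s$. Local computation is unrestricted. We set $\varepsilon=s/m$ and define $\ell$ by (1), so that $1\le\ell\le p$ for $0<\varepsilon\le1$.

All norms are spectral or Euclidean, and $\kappa(\cdot)$ is the condition number. We write $\widehat A_k$ for the leading $k\times k$ block of $\widehat A$ and $\widehat A/\widehat A_k$ for its Schur complement. The growth factor, taken in exact arithmetic, is

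$$\rho(\widehat A)=\max_{0\le k<n}\|\widehat A/\widehat A_k\|\big/\|\widehat A\|,$$

with $\rho=\infty$ if some $\widehat A_k$ is singular. It is within a factor of $n$ of the usual entrywise growth of the Schur complements.

The earlier proofs cannot work with a small budget. If every minor $\det W[\beta,[k]]$ is nonzero, then $W[P_p,[m]]$ has rank $m$. At most $m/p$ of its columns belong to $P_p$, so $\operatorname{cut}(W)\ge(1-1/p)m$. On the other hand, some communication is needed at any depth.

**Theorem 1.** *There is a permutation matrix $A$ such that $\widehat A_{n_b}$ is singular for every scheme with budget $s<n_b$.*

*Proof.* Let $A$ map $P_1$ onto $P_2$, and let $k=n_b$. Then

$$\widehat A_k=U[P_2,[k]]^TA[P_2,P_1]\,V[P_1,[k]]+U[P_2^c,[k]]^TA[P_2^c,P_1^c]\,V[P_1^c,[k]].$$

Since $[k]\subseteq P_1$, the first term has rank at most $s_U$ and the second has rank at most $s_V$. ∎

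## 4 Pruned Random Butterfly Transforms

A *network* is an ordered list of $N$ pairs of indices, and we refer to the indices as wires. Its RBT is

$$W=R\,O_NR_N\cdots O_1R_1.\tag{2}$$

Here the butterfly $O_e$ applies $\frac1{\sqrt2}\left[\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right]$ to the $e$th pair, $R_e$ scales those two coordinates randomly, and $R$ is a random diagonal matrix. All random values are independent and have densities. For comparison, a Parker RBT of depth $d$ has $dn/2$ such butterflies.

We first define a network $\mathcal N_t$ on any number $t\ge 1$ of wires. Let

$$d=\lfloor\log_2t\rfloor,\qquad \mu_j=\lfloor t/2^j\rfloor,\qquad t_j=t-\mu_1-\dots-\mu_j.$$

Then $t_j=\mu_j+\nu_j$, where $\nu_j$ counts the ones among binary digits $0,\dots,j-1$ of $t$. In particular, $g=t_d$ is the number of nonzero digits of $t$. The network has four stages.

1. For $j=1,\dots,d$, pair wire $i$ with wire $t_{j-1}+1-i$ for all $i\le t_{j-1}/2$. Then *set aside* the $\mu_j$ wires $t_j+1,\dots,t_{j-1}$.
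2. Pair wire 1 with each of the wires $2,\dots,g$.
3. List all pairs among wires $1,\dots,g$ in lexicographic order.
4. Assign wires $1,\dots,g$ to the nonzero digits of $t$, and call the wire of digit $d$ *active*. For $j=d,\dots,1$, pair the $\mu_j$ active wires with the $\mu_j$ wires set aside at level $j$. Those wires then become active, as does the wire of digit $j-1$ if there is one. This leaves $\mu_{j-1}$ active wires.

When $t$ is a power of two, stages 2 and 3 are empty. The network then consists of single butterfly matrices of sizes $t,t/2,\dots,2,2,\dots,t/2,t$.

Now let $w=pn_b$ and divide $[n]$ into the $w$ *lanes* $\{i,i+w,\dots,i+(t-1)w\}$. Each lane lies within one process. The *pruned RBT* is (2) for the following network: stages 1 and 2 of $\mathcal N_t$ in every lane, then all of $\mathcal N_w$ on the indices $1,\dots,w$, then stages 3 and 4 of $\mathcal N_t$ in every lane.

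The analysis rests on the observation that a two-sided transform does not need every minor to be nonzero. Call an $n\times k$ matrix $X$ *balanced* if there is a random $k$-set $\beta$, always satisfying $\det X[\beta,:]\ne0$, that contains each index with probability $k/n$.

**Lemma 2.** *Let $A$ be nonsingular and let $X,Y\in\mathbb R^{n\times k}$ be balanced. Then $\det(X^TRAR'Y)$ is a nonzero polynomial in the entries of the diagonal matrices $R$ and $R'$.*

*Proof.* By the Binet–Cauchy formula, the coefficient of $\prod_{i\in\beta}R_{ii}\prod_{j\in\gamma}R'_{jj}$ is

$$\det X[\beta,:]\,\det A[\beta,\gamma]\,\det Y[\gamma,:].$$

Consider two matroids of rank $n$ on the $2n$ columns of $[I\ \ A]$. The first is given by linear independence. The bases of the second are the pairs $(\beta^c,\gamma)$ for which $X[\beta,:]$ and $Y[\gamma,:]$ are nonsingular. A common base gives a nonzero coefficient. By Edmonds' intersection theorem [12], a common base exists if the rank functions satisfy $r_1(S)+r_2(S^c)\ge n$ for every set $S$.

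Give each column of $I$ the weight $1-k/n$ and each column of $A$ the weight $k/n$. In both matroids, these weights are the inclusion probabilities of a random base. For the first, take all of $A$ with probability $k/n$ and all of $I$ otherwise. For the second, use balance. Hence, in either matroid, the rank of a set is at least its weight. The total weight is $n$, which gives the required inequality. ∎

To prove balance, place a number on each wire and let each pair of the network, in order, either swap its two numbers or leave them alone. Let $\{\xi\}$ denote the fractional part of $\xi$.

**Lemma 3.** *Let $0\le\xi<t$, and load $\mathcal N_t$ with $(1,\dots,1,\{\xi\},0,\dots,0)$, where there are $\lfloor\xi\rfloor$ ones. The swaps can be chosen, deterministically in stages 1 and 2 and randomly afterward, so that every wire ends with expected value $\xi/t$. If $\xi$ is not an integer, the fractional entry is on wire 1 after stage 2.*

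*Proof.* Let $x_j=\{2^j\xi/t\}$, let $e_j=2x_{j-1}-x_j\in\{0,1\}$, and let $\xi_j=\xi-e_1\mu_1-\dots-e_j\mu_j$. Induction on $j$ gives

$$\xi_j=\mu_jx_j+\sum_{i<j,\ \text{digit } i\text{ of }t\text{ is }1}x_i.\tag{3}$$

In particular, $0\le\xi_j\le t_j$.

Suppose that before level $j$ of stage 1, the first $t_{j-1}$ wires hold a monotone sequence with sum $\xi_{j-1}$ and at most one fractional entry. If $e_j=0$, this sum is at most $t_j$, so one end of the sequence consists of $\mu_j$ zeros. If $e_j=1$, the sum is at least $\mu_j$, so one end consists of $\mu_j$ ones. Level $j$ can reverse the sequence if necessary. So, we can make every wire set aside at this level hold $e_j$, and the supposition carries over to the next level.

Stage 2 moves the fractional entry, if any, to wire 1. The permutations of the first $g$ entries are then exactly the vertices of $\{y\in[0,1]^g:\sum_i y_i=\xi_d\}$. Stage 3 can realize every permutation, as in selection sort. By (3), a suitable random permutation gives the wire of each digit $i$ the expected value $x_i$.

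In stage 4, swap each pair independently with probability $1/2$. Level $j$ changes the expected values $(x_j,e_j)$ into $(x_{j-1},x_{j-1})$. So, all wires end with $x_0=\xi/t$. ∎

**Theorem 4 (Cf. Parker's Theorem 4 [19] and Theorem 3 of [17]).** *The pruned RBT has cut at most $n_b$. It has at most $3(n-1)$ butterflies, and exactly $2(n-1)$ when $n$ is a power of two. If $A$ is nonsingular and $U,V$ are independent pruned RBTs, then $U^TAV$ is strongly nonsingular with probability 1.*

*Proof.* Only $\mathcal N_w$ is not local, and it involves $n_b$ indices of each process. This bounds the cut. Since $t_{j-1}=2\mu_j+\nu_j$ and $\mu_1+\dots+\mu_d=t-g$, the number of pairs in $\mathcal N_t$ is

$$2t-2+\binom{g-1}2+\sum_{j=1}^d\lfloor\nu_j/2\rfloor\ \le\ 2t-2+\tfrac34d^2\ \le\ 3(t-1).$$

Here we used $\nu_j\le j$, $g-1\le d$, and $\frac34d^2\le2^d-1$. For a power of two, the count is $2(t-1)$. Adding $w$ copies of $\mathcal N_t$ and one copy of $\mathcal N_w$ gives the stated totals.

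Next, fix $k<n$, mark the indices in $[k]$, and let $\xi=k/w$. Each lane begins with $\lfloor\xi\rfloor$ marked wires, and its next wire is marked in exactly the first $w\{\xi\}$ lanes. In every lane, use the swaps of Lemma 3 for $\xi$. If $\xi$ is an integer, make no swaps in $\mathcal N_w$. Otherwise, $\mathcal N_w$ receives marks on its first $w\{\xi\}$ wires, and an independent application of Lemma 3 leaves each of its wires marked with probability $\{\xi\}$. By linearity of expectation, the final marked set contains each index with probability $\xi/t=k/n$.

It remains to relate swaps to minors. Let $W'=O_NR_N\cdots O_1R_1$. The Binet–Cauchy formula expands $\det W'[\beta,[k]]$ as a sum over sequences $[k]=\beta_0,\beta_1,\dots,\beta_N=\beta$. A term is nonzero exactly when each $\beta_e$ equals $\beta_{e-1}$ or its image under the $e$th swap. Its monomial records the intersection of $\beta_{e-1}$ with the $e$th pair for every $e$. Working backward from $\beta$, this determines the sequence, so no terms cancel.

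Thus, $W'[:,[k]]$ is balanced with probability 1. Applying Lemma 2 to the outer diagonal factors of $U$ and $V$ shows that $\widehat A_k$ is nonsingular with probability 1. The case $k=n$ is immediate. ∎

## 5 Stability of GENP with Limited Communication

Nonzero pivots do not rule out large growth, so we now determine how the growth depends on the budget. We use two standard estimates.

- Let $G$ be an $f\times r$ standard Gaussian matrix and let $y\ge0$. The event $\|G\|>\sqrt f+\sqrt r+y$ has probability at most $e^{-y^2/2}$. For $f\ge r$, so does the event $\sigma_{\min}(G)<\sqrt f-\sqrt r-y$ [9, Thm. II.13].
- The squared length of $j$ coordinates of a uniform unit vector in $\mathbb R^N$ is at most $\eta j/N$ with probability at most $(e\eta)^{j/2}$ [8, Lem. 2.2].

Let $\Pi_{\mathcal F}$ be the orthogonal projection onto a subspace $\mathcal F$. Let $\alpha(\mathcal E,\mathcal F)$ be the minimum of $\|\Pi_{\mathcal F}x\|$ over unit vectors $x\in\mathcal E$, with $\alpha=1$ if $\mathcal E=\{0\}$.

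**Lemma 5.** *Let $\mathcal E,\mathcal F\subseteq\mathbb R^m$ satisfy $\dim\mathcal F\ge\dim\mathcal E+q$ for an integer $q\ge0$. If one subspace is fixed and the other is uniformly random, then*

$$\text{(a)}\ \ \Pr\bigl[\alpha(\mathcal E,\mathcal F)<\tfrac{q}{12m}\bigr]\le2e^{-q^2/(32m)},\qquad\text{(b)}\ \ \Pr\bigl[\alpha(\mathcal E,\mathcal F)\le u\bigr]\le m(2mu)^{q+1}.$$

*Proof.* By rotational invariance, we may take $\mathcal E$ to be the random subspace. For (a), let $\mathcal E$ be the range of a Gaussian matrix $G$, so that $\alpha\ge\sigma_{\min}(\Pi_{\mathcal F}G)/\|G\|$. The first estimate with $y=q/(4\sqrt m)$ bounds the numerator below by $y$ and the denominator above by $3\sqrt m$.

For (b), project a uniformly random orthonormal basis of $\mathcal E$ onto $\mathcal F$. If $\alpha\le u$, some projected vector is within $u\sqrt m$ of the span of the others. Given all basis vectors but one, $\mathcal F$ contains a $(q+1)$-dimensional subspace orthogonal to them, and the remaining vector is uniform on the sphere of their orthogonal complement. Now apply the second estimate and a union bound. ∎

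### 5.1 A Lower Bound for Every Transform

The hard matrix passes a vector along a chain of groups of processes and amplifies it at each step. The communication of a group can only remove a limited number of dimensions from the space of such vectors. So, we begin with a large space in a large group and let the groups shrink as dimensions are lost. The length of this chain is the source of (1).

**Theorem 6.** *For each $0<\delta<1$ there is a $c>0$ with the following property. Suppose that $1\le s\le(1-\delta)m$, $n_b\le\delta m/8$, and $L=\lfloor\delta\ell/16\rfloor\ge1$. For every scheme with budget $s$ and every $\kappa\ge4$, there is a matrix $A$ with $\kappa(A)\le\kappa$ such that, with probability at least $1-6pe^{-cm}$,*

$$\rho(U^TAV)\ \ge\ \frac{(c\kappa)^{(L-1)/2}}{2\,\kappa^{3/2}\,\kappa(U)^2\,\kappa(V)}.\tag{4}$$

*If $\varepsilon p\le\delta/16$, one may take $L=p$ instead.*

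*Proof.* We construct a random $A$ whose distribution depends only on the parameters, and we prove (4) with the stated probability for each fixed pair $(U,V)$. Averaging then gives one matrix that works against the scheme. Below, $c_1$ and $c_2$ are positive constants that depend only on $\delta$.

*Local subspaces.* Choose a multiple $k_0$ of $n_b$ such that $b=k_0-s_V$ lies in $[\delta m/8,\delta m/4]$. Let $a=k_0+s_U=b+s$, and note that $a+3b\le m$. Let $k=pk_0$, so that $[k]$ contains exactly $k_0$ indices of each process.

If $z$ is supported on $P_i\cap[k]$, at most $s_V$ linear conditions make $Vz$ vanish outside $P_i$. Hence, the range of $V[:,[k]]$ contains a $b$-dimensional subspace $\mathcal V_i\subseteq\mathbb R^{P_i}$. Also, $U[P_i,[k]]$ has rank at most $k_0+s_U$, so its columns lie in an $a$-dimensional subspace $\mathcal U_i\subseteq\mathbb R^{P_i}$.

*Groups.* Define

$$r_1=1,\qquad p_j=\lceil2r_j/b\rceil,\qquad r_{j+1}=r_j+sp_j.$$

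Let $\lambda=2s/b$, which lies in $[8\varepsilon/\delta,16\varepsilon/\delta]$. Then $p_j\le2+\lambda(p_1+\dots+p_{j-1})$. Since $(1+\lambda)^L\le e^{\varepsilon\ell}=1+\varepsilon p$, it follows that

$$p_1+\dots+p_L\le\frac{2\bigl((1+\lambda)^L-1\bigr)}\lambda\le\frac{2\varepsilon p}\lambda\le p.$$

If $\varepsilon p\le\delta/16$, then $sp\le b/2$, so $p_j=1$ for all $j\le p$ and $L=p$ is also admissible. In either case, we can choose disjoint groups $B_1,\dots,B_L$ with $p_j$ processes in $B_j$. We also have $p_{j+1}\le(2+\lambda)p_j\le16p_j/\delta$. We write $\mathcal V(B_j)=\bigoplus_{i\in B_j}\mathcal V_i$, and likewise for other families of local subspaces.

*The matrix.* Independently for each process, choose a uniformly random subspace $\mathcal I_i\subseteq\mathbb R^{P_i}$ of dimension $2b$, and let $\mathcal O_i$ be its orthogonal complement in $\mathbb R^{P_i}$. For $j<L$, let $G_j$ be an independent Gaussian block with rows in $B_j$ and columns in $B_{j+1}$. Define

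$$N_j=\Pi_{\mathcal O(B_j)}\frac{G_j}{\|G_j\|}\Pi_{\mathcal I(B_{j+1})},\qquad N=\sum_{j<L}N_j,\qquad A=I+\tau N,\qquad\tau=\sqrt\kappa-1.$$

Then $\|N\|\le1$ and $N^2=0$. So, $A^{-1}=I-\tau N$, and both $A$ and $A^{-1}$ have norm at most $\sqrt\kappa$. By Lemma 5(a) with $q=b$, except with probability $4pe^{-c_1m}$,

$$\alpha(\mathcal V_i,\mathcal I_i)\ge\delta/96\quad\text{and}\quad\alpha(\mathcal U_i,\mathcal O_i)\ge\delta/96\qquad\text{for all }i.\tag{5}$$

*The chain.* Write $\Pi_j=\Pi_{\mathcal U(B_j)}$. We construct subspaces $\mathcal X_j\subseteq\mathcal V(B_j)$ of dimension $r_j$ for $j=L,\dots,1$, starting with an arbitrary $\mathcal X_L$. Suppose that $\mathcal X_{j+1}$ has been chosen without using $G_1,\dots,G_j$.

Let $X$ and $Y$ be orthonormal bases of $\mathcal X_{j+1}$ and $\mathcal U(B_j)$. Take QR factorizations $\Pi_{\mathcal O(B_j)}Y=Q_1T_1$ and $\Pi_{\mathcal I(B_{j+1})}X=Q_2T_2$. Then

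$$Y^TN_jX=T_1^T\,(Q_1^TG_jQ_2)\,T_2\big/\|G_j\|.$$

By (5), the square matrices $T_1$ and $T_2$ have singular values at least $\delta/96$. The middle factor is Gaussian of size $ap_j\times r_{j+1}$, and

$$ap_j-r_{j+1}=bp_j-r_j\ge bp_j/2.$$

Thus, except with probability $2e^{-c_1m}$, its least singular value is at least $\frac\delta{64}\sqrt{mp_j}$ and $\|G_j\|\le6\sqrt{mp_j/\delta}$. This gives

$$\|\Pi_jN_jx\|\ge c_2\|x\|\qquad\text{for all }x\in\mathcal X_{j+1}.\tag{6}$$

In particular, $\Pi_jN_j\mathcal X_{j+1}$ has codimension $ap_j-r_{j+1}$ in $\mathcal U(B_j)$. Therefore, the space

$$\{x\in\mathcal V(B_j):\Pi_jx\in\Pi_jN_j\mathcal X_{j+1}\}$$

has dimension at least $bp_j-(ap_j-r_{j+1})=r_j$, and we choose $\mathcal X_j$ inside it. The total failure probability is at most $6pe^{-c_1m}$.

*Growth.* Take a unit vector $x_1\in\mathcal X_1$. Successively choose $x_{j+1}\in\mathcal X_{j+1}$ so that $\Pi_j(x_j+\tau N_jx_{j+1})=0$. By (6), $\|x_L\|\le(c_2\tau)^{1-L}$.

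The vector $x=\sum_jx_j$ has norm at least 1, and $x=Vz$ for some $z$ supported on $[k]$. Split $\widehat Az=U^TAx$ into its first $k$ entries $f_1$ and its remaining entries $f_2$. For $j<L$, the part of $Ax$ in $B_j$ is orthogonal to $\mathcal U(B_j)$, so it does not contribute to $f_1$. Hence,

$$\|f_1\|\le\|U\|(c_2\tau)^{1-L},\qquad\|f_1\|+\|f_2\|\ge\sigma_{\min}(U)/\sqrt\kappa.$$

We may assume that $\rho=\rho(\widehat A)$ is finite. The trailing block of $\widehat A^{-1}$ is $(\widehat A/\widehat A_k)^{-1}$, and the trailing entries of $z$ vanish. So,

$$f_2=-(\widehat A/\widehat A_k)\,\widehat A^{-1}[[k]^c,[k]]\,f_1.$$

Since $\rho\ge1$, this gives $\|f_1\|+\|f_2\|\le2\rho\,\kappa(\widehat A)\|f_1\|$. Finally, $\kappa(\widehat A)\le\kappa\,\kappa(U)\kappa(V)$ and $\tau\ge\sqrt\kappa/2$, which proves (4) with $c=\min(c_1,c_2^2/4)$. ∎

For well-conditioned transforms, a large enough constant $\kappa$ already gives growth $2^{\Omega(\ell)}$. Furthermore, if $p$ and $s$ are fixed and $n$ is large, the exponent of $\kappa$ in (4) is $(p-4)/2$. This applies to the pruned RBT and to every other transform with a comparable budget, however much local work it does.

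### 5.2 A Transform with the Optimal Exponent

Let $s\le m/2$. Let $U$ and $Q$ be local matrices whose $2p$ diagonal blocks are independent Haar orthogonal matrices. Let $F$ and $E$ be the $n\times ps$ submatrices of the identity that select the first $s$ and the last $s$ indices of every process, respectively. Define

$$V=Q\,(I+EZF^T),\tag{7}$$

where $Z$ is $ps\times ps$ with independent entries uniform on $[-1/n,1/n]$. Like the generalized butterfly of [17], the last factor couples two wings and leaves a body untouched.

Since $\|Z\|\le1/2$, we have $\kappa(U)=1$ and $\kappa(V)\le3$. Also, $\operatorname{cut}(U)=0$ and $\operatorname{cut}(V)\le s$. The budget reflects the actual traffic: with $Z$ generated from a shared seed, two all-to-all exchanges in each row of the grid apply it to the whole matrix. Each process sends about $2sm$ words, out of the $m^2$ that it stores.

We first analyze purely local transforms when every process has $h$ more equations than unknowns. The proof shows that an approximate null vector always has a fraction of negligible blocks. Deleting them repeatedly exhausts the vector.

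**Lemma 7.** *Let $A$ be nonsingular with $\|A\|=1$, and let $\kappa=\kappa(A)$. Let $h\ge1$, $b\ge0$, and $b+h\le a\le m$. Let $\mathcal V_i,\mathcal U_i\subseteq\mathbb R^{P_i}$ be independent, uniformly random subspaces of dimensions $b$ and $a$, with direct sums $\mathcal V$ and $\mathcal U$. With probability at least $1-n^{-4}$, every $v\in\mathcal V$ satisfies*

$$\|v\|\le(2^{p/h}n\kappa)^{C\ell_h}\,\|\Pi_{\mathcal U}Av\|,\qquad\ell_h=\frac mh\ln\Bigl(1+\frac{hp}m\Bigr),$$

*where $C$ is an absolute constant.*

*Proof.* Divide $T=[A\ \ I]$ by process into $2p$ blocks $T_j$ of $m$ columns each. Attach a subspace $\mathcal Z_j$ to each block: $\mathcal V_i$ for the $i$th block of $A$, and the orthogonal complement of $\mathcal U_i$ in $\mathbb R^{P_i}$ for the $i$th block of $I$. For $v\in\mathcal V$, the vector $z=(v,\Pi_{\mathcal U}Av-Av)$ lies in $\mathcal Z=\bigoplus_j\mathcal Z_j$ and satisfies $Tz=\Pi_{\mathcal U}Av$. So, it suffices to bound $\|z\|$ by $\|Tz\|$ on $\mathcal Z$. Set

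$$q=\lfloor h/16\rfloor,\qquad\gamma=\frac h{4m},\qquad u=n^{-7}9^{-16p/h},\qquad\theta=\frac u{8p\kappa}.$$

*An alternative for each block.* For sets of blocks $S'\subseteq S$, let

$$\mathcal R=\sum_{j\in S\setminus S'}T_j\mathcal Z_j+\sum_{j\in S'}\operatorname{range}(T_j),$$

and let $\Pi$ project onto $\mathcal R^\perp$. We claim that, with probability at least $1-n^{-4}$, one of the following holds for every $S$, $S'$, and $j\in S\setminus S'$.

- (i) Every $z\in\mathcal Z$ supported on $S$ satisfies $\|z_j\|\le\|Tz\|/(\theta u)$.
- (ii) $\Pi T_j$ is within $2\theta/u$ in norm of a matrix of rank at most $2q$.

Fix such a triple. Define $\Pi'$ like $\Pi$, but with the term $T_j\mathcal Z_j$ omitted from $\mathcal R$. Then $H=\Pi'T_j$ is independent of $\mathcal Z_j$, and we condition on it. Let $\mathcal H$ be spanned by the right singular vectors of $H$ with singular values greater than $\theta$.

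Suppose first that $\dim\mathcal H\ge\dim\mathcal Z_j+q$. On the event $\alpha(\mathcal Z_j,\mathcal H)>u$, every $z\in\mathcal Z$ supported on $S$ satisfies

$$\|Tz\|\ge\|\Pi'Tz\|=\|Hz_j\|\ge\theta u\|z_j\|,$$

which is (i).

Otherwise, split $\mathcal H$ orthogonally as $\mathcal H'\oplus\mathcal H''$ with $\dim\mathcal H''=\min(2q,\dim\mathcal H)$. Then $\mathcal H'$ is either zero or has dimension at most $\dim\mathcal Z_j-q$. On the event $\alpha(\mathcal H',\mathcal Z_j)>u$, the projection from $\mathcal Z_j$ to $\mathcal H'$ has a right inverse of norm at most $1/u$. So, there is a linear map $\Phi:\mathbb R^m\to\mathcal Z_j$ with $\|\Phi\|\le1/u$ and $\Pi_{\mathcal H'}(I-\Phi)=0$. Because $\Pi T_j=\Pi H$ vanishes on $\mathcal Z_j$,

$$\Pi T_j=\Pi H\,\Pi_{\mathcal H''}(I-\Phi)+\Pi H\,\Pi_{\mathcal H^\perp}(I-\Phi).$$

The first term has rank at most $2q$ and the second has norm at most $2\theta/u$, which is (ii).

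In either case, Lemma 5(b) bounds the failure probability by $m(nu)^{q+1}\le mn^{-6}9^{-p}$. There are at most $2p\,9^p$ triples, so the claim follows. We assume this event from now on.

*Some block satisfies (i).* Let $S$ be nonempty and $|S'|\le\gamma|S|$. Let $\nu$ be the larger of the number of blocks of $A$ in $S$ and the number of blocks of $I$ in $S$, so that $|S|\le2\nu$. Let $T_S$ consist of the blocks in $S$.

Suppose that (ii) holds for every $j\in S\setminus S'$. For $j\in S'$, we have $\Pi T_j=0$. Hence, $T_S=(I-\Pi)T_S+\Pi T_S$ is within $2p\cdot2\theta/u=1/(2\kappa)$ of a matrix of rank at most

$$\dim\mathcal R+2q|S|\le(b+m-a)\nu+m|S'|+2q|S|\le(m-h)\nu+\frac{h\nu}2+\frac{h\nu}4<m\nu.$$

However, $T_S$ contains $m\nu$ columns of $A$ or $m\nu$ columns of $I$, so its $(m\nu)$th singular value is at least $1/\kappa$. This is a contradiction.

*Deleting blocks.* Let $z\in\mathcal Z$ be nonzero, let $S$ be its set of nonzero blocks, and let $S'$ consist of the $\lfloor\gamma|S|\rfloor$ smallest of them in norm. Some $j\in S\setminus S'$ satisfies (i), so every block in $S'\cup\{j\}$ has norm at most $\|Tz\|/(\theta u)$. Setting these blocks to zero gives $z'\in\mathcal Z$. Since $\|T\|\le2$,

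$$\|z-z'\|\le\tfrac12\Lambda\|Tz\|,\qquad\|Tz'\|\le\Lambda\|Tz\|,\qquad\text{where }\Lambda=\frac{5p}{\theta u}=\frac{40p^2\kappa}{u^2}.$$

This step deletes at least $(1+\gamma|S|)/2$ blocks, so it multiplies $1+\gamma|S|$ by at most $1-\gamma/2$. That quantity starts at no more than $1+2\gamma p$ and never falls below 1. Thus, the vector becomes zero after $J\le(2/\gamma)\ln(1+2\gamma p)\le8\ell_h$ steps. Summing the deleted parts gives $\|z\|\le\Lambda^J\|Tz\|$, and $\Lambda$ is at most a fixed power of $2^{p/h}n\kappa$. ∎

The leading blocks of $\widehat A$ are square, so they have no spare equations. The role of $Z$ is to supply them on both sides at once.

**Theorem 8.** *Let $2n_b\le s\le m/2$, and let $(U,V)$ be the scheme (7). For every nonsingular $A$, with probability at least $1-1/n$,*

$$\rho(U^TAV)\le\bigl(2^{p/s}\,n\,\kappa(A)\bigr)^{C\ell},$$

*where $C$ is an absolute constant.*

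*Proof.* Scale so that $\|A\|=1$, and let $h=s-n_b$. Then $s/2\le h\le s$, so $\ell_h\le2\ell$. Let $K_0$ be the larger of $\kappa(A)$ and the factor in Lemma 7, and let $K=K_0+1$.

Fix $k$, and let $k_-$ and $k_+$ be the smallest and largest of the counts $|P_i\cap[k]|$. We have $\widehat A_k=M+XZY$, where

$$M=(U^TAQ)[[k],[k]],\qquad X=(U^TAQE)[[k],:],\qquad Y=F[[k],:]^T.$$

These three matrices have norm at most 1 and are independent of $Z$. We claim that, except with probability $2n^{-4}$, all $x,y\in\mathbb R^k$ satisfy

$$\|x\|\le K\bigl(\|Mx\|+\|Yx\|\bigr),\qquad\|y\|\le K\bigl(\|M^Ty\|+\|X^Ty\|\bigr).\tag{8}$$

We extend $x$ and $y$ by zeros to length $n$ where needed.

For the first inequality, write $x=x'+x''$, where $x''$ is the part on the first $s$ indices of each process. Then $\|x''\|=\|Yx\|$. If $k_+\le s$, then $x'=0$ and we are done. Otherwise, let $\mathcal V_i$ be spanned by columns $s+1,\dots,k_+$ of the $i$th block of $Q$, and let $\mathcal U_i$ be spanned by the first $k_-$ columns of the $i$th block of $U$. Their dimensions differ by $k_--k_++s\ge h$. So, Lemma 7 gives

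$$\|x'\|\le K_0\|Mx'\|\le K_0(\|Mx\|+\|Yx\|),$$

and the first inequality follows.

For the second, $M^Ty$ and $X^Ty$ together contain the entries of $Q^TA^TUy$ on the first $k_-$ and the last $s$ indices of each process. If $k_-+s\ge m$, these are all the entries, and their norm is at least $\|y\|/\kappa(A)$. Otherwise, apply Lemma 7 to $A^T$, with the roles of $U$ and $Q$ exchanged, $b=k_+$, and $a=k_-+s$. This proves (8).

Now condition on $U$ and $Q$ satisfying (8). Then $Y$ is injective on $\ker M$, and the ranges of $M$ and $X$ together span $\mathbb R^k$. So, for some $Z_0$, the matrix $XZ_0Y$ maps $\ker M$ bijectively onto a complement of the range of $M$. It follows that $M+\eta XZ_0Y$ is nonsingular for small $\eta\ne0$. Thus, $\det\widehat A_k$ is a nonzero polynomial in $Z$, and $G=\widehat A_k^{-1}$ exists with probability 1.

The $(j,i)$ entry of $YGX$ is the logarithmic derivative of $\det\widehat A_k$ with respect to $Z_{ij}$. The determinant is affine in $Z_{ij}$, so this entry is either zero or $1/(Z_{ij}-\zeta)$, with $\zeta$ independent of $Z_{ij}$. Hence, it exceeds $n^6$ in magnitude with probability at most $n^{-5}$. Except with probability $n^{-3}$, we therefore have $\|YGX\|\le n^7$.

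Finally, we use the identities

$$M(GX)=X-XZ(YGX),\qquad GM=I-(GX)ZY.$$

The first identity and the first inequality of (8) give $\|GX\|\le2Kn^7$. The second identity then gives $\|GM\|\le2Kn^7$, and the second inequality of (8) gives $\|G\|\le4K^2n^7$. This holds for all $k$ except with probability $2n^{-3}+n^{-2}\le1/n$. Since $\rho(\widehat A)\le1+\|\widehat A\|\max_k\|\widehat A_k^{-1}\|$, $\|\widehat A\|\le 3/2$, and $\ell\ge1$, the theorem follows. ∎

This proof also shows that the threshold in Theorem 1 is exact. Take $s=n_b$ in (7), so that $h=0$. Strong nonsingularity only requires (8) with some finite $K$, and hence only requires $\Pi_{\mathcal U}A$ to be injective on $\mathcal V$ when $a\ge b$. Block-diagonal Gaussian matrices with $b$ columns per process are balanced with probability 1. So, by Lemma 2, the determinant of $A$ compressed by two such matrices is a nonzero polynomial in their entries, which gives the injectivity with probability 1. In the one remaining case, $m=n_b$, a single Haar multiplier has budget $n_b$.

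Combining the two bounds gives the trade-off.

**Corollary 9.** *Fix $0<\delta<1$. Suppose that $n_b\le\delta m/8$, $\max(p,2n_b)\le s\le(1-\delta)m$, and $\kappa\ge n$, and that $\ell$ and $m/\ln p$ exceed a constant depending on $\delta$. For a scheme with budget $s$ and $\kappa(U),\kappa(V)\le n$, take the supremum over $\kappa(A)\le\kappa$ of the median of $\rho(U^TAV)$. The infimum $\rho^*$ of this quantity over all such schemes satisfies*

$$\kappa^{\,c\,\varepsilon^{-1}\ln(1+\varepsilon p)}\ \le\ \rho^*\ \le\ \kappa^{\,C\varepsilon^{-1}\ln(1+\varepsilon p)},$$

*where $c>0$ depends only on $\delta$ and $C$ is absolute.*

*Proof.* Under these assumptions, the failure probability in Theorem 6 is below $1/2$, and the right side of (4) is at least $\kappa^{(L-1)/4-5}$. This gives the lower bound. For the upper bound, apply Theorem 8 with the budget $\min(s,\lfloor m/2\rfloor)$. This budget is at least $2n_b$ and at least $s/3$, so it increases $\ell$ and $p/s$ by a factor of at most 3. ∎

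## 6 Conclusions

The two purposes of pivoting have very different communication costs when pivoting is replaced by a random transform. Avoiding zero pivots costs one tile row per process, and a pruned RBT comes within a factor of two of this with no more butterflies than a depth-6 RBT. Controlling growth costs much more, since the exponent $\varepsilon^{-1}\log(1+\varepsilon p)$ is unbounded in $p$ for every fixed $\varepsilon<1$. Thus, a probability-1 guarantee of strong nonsingularity says little about the stability of a distributed transform. Solvers that economize on communication have good reason to keep a residual check and a fallback, as the solver of [17] does.

Our results have several limits. They concern the worst case on square grids, and we have not run experiments. The hard matrices may be rare in applications, and the constants in Section 5 are far from optimized. Moreover, the factorization itself communicates asymptotically more than the transform, so the benefit of a small budget depends on the implementation.

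Two extensions seem worthwhile. First, the optimal transform (7) uses dense blocks and takes $O(n^3/p+\varepsilon^2n^3)$ operations to apply, so it would be useful to attain the same exponent with butterflies alone. Second, the lower bound relies on the transform being drawn without inspecting $A$. It remains open whether a small amount of information about the matrix could replace most of the communication.
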